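\documentclass[3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\y}{y_\perp}
\newcommand{\z}{z_\perp}
\newcommand{\Pd}{\Pi^\dagger}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{\bf On a Short Proof of the Transverse Linearization Formula for Periodic Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
S{\ae}tre and Shiriaev gave an explicit formula for the transverse linearization of a control-affine system along a periodic orbit of its drift. It holds for any $\mathcal C^2$ projection operator and any valid $\mathcal C^2$ set of transverse coordinates, minimal or excessive. This note derives the formula, under the same assumptions, from one exact identity. The identity splits the transverse dynamics into three terms whose first-order parts can be read off directly, and it gives a remainder that is uniformly small along the orbit. For the orthogonal projection, their comparison criterion for orbital stabilization is also reproved briefly. The argument shows that the hypothesis of that criterion can never be met. On the other hand, every Lipschitz gain that exponentially stabilizes the comparison system is shown to stabilize the orbit locally once a scalar integrator is added to the controller.
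\end{abstract}

\begin{keyword}
Transverse linearization \sep excessive coordinates \sep periodic orbits \sep orbital stabilization.
\end{keyword}
\end{frontmatter}

\section{INTRODUCTION}

We study the first approximation, near a periodic orbit, of the control-affine system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m .
\end{equation}
A displacement along the orbit only shifts the phase of the motion and plays no role in orbital stability. For feedback design, one therefore chooses functions that vanish on the orbit, called \emph{transverse coordinates}, and linearizes their dynamics. The classical constructions use exactly $n-1$ such functions \cite{hale,hauser}.

S{\ae}tre and Shiriaev \cite[Theorem~2]{SS} allow any number $N\ge n-1$ of coordinates, which may moreover depend on an arbitrary projection onto the orbit. Their main theorem expresses the resulting \emph{transverse linearization} by a single formula. (All numbering in citations of \cite{SS} follows the arXiv version.)

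The main contribution of this note is a short proof of that theorem in its full generality (see Theorem~\ref{thm:main} in Sec.~\ref{sec:tvl}). The proof consists of the identity \eqref{eq:key} in Sec.~\ref{sec:prelim}, Taylor's formula of first order, and one matrix relation.

The second result of \cite{SS} is a criterion for orbital stabilization by means of a comparison system, stated for the orthogonal projection. In Sec.~\ref{sec:comp} we prove it without moving frames and show that its hypothesis is void (see Proposition~\ref{prop:comp}). We then give a substitute that uses dynamic feedback (see Proposition~\ref{prop:dyn}). An example follows in Sec.~\ref{sec:ex}, and the proofs are collected in the appendix.

\section{Preliminaries and key idea}\label{sec:prelim}

Our standing assumptions are those of \cite{SS}. The vector field $f$ is $\mathcal C^1$ and $g$ is locally Lipschitz. The equation $\dot x=f(x)$ has a nonconstant periodic solution $x_*(t)$ with orbit $\eta_*$. The map $x_s:\Sp\to\eta_*$ is a $\mathcal C^2$ parameterization of the orbit by a circle $\Sp=\R/s_T\mathbb Z$, oriented along the flow and with $x_s'(s)\neq0$.

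\begin{defn}
A \emph{projection operator} is a $\mathcal C^2$ map $p:\X\to\Sp$, defined on a neighbourhood $\X$ of $\eta_*$, such that $p(x_s(s))=s$ for all $s$.
\end{defn}

For a function $\y(s,x)$, write $D\y:=\partial_x\y+\partial_s\y\,Dp$ and
\[
\Pi(s):=\partial_x\y(s,x_s(s)),\qquad \Psi(s):=D\y(s,x_s(s)).
\]

\begin{defn}
A $\mathcal C^2$ map $\y:\Sp\times\X\to\R^N$, $N\ge n-1$, is a \emph{valid set of transverse coordinates} if, for all $s$,
\[
\y(s,x_s(s))=0,\qquad \operatorname{rank}\Pi(s)=\min(N,n),\qquad \operatorname{rank}\Psi(s)=n-1 .
\]
The set is \emph{minimal} if $N=n-1$ and \emph{excessive} otherwise.
\end{defn}

Coordinates are always evaluated at $s=p(x)$. The basic example is $\z:=x-x_s(s)$. Put
\[
\Gamma(s):=Dp(x_s(s)),\qquad \Omega(s):=I_n-x_s'(s)\Gamma(s),\qquad \rho(s):=\Gamma(s)f(x_s(s)).
\]
Differentiating $p(x_s(s))=s$ and $\y(s,x_s(s))=0$ gives
\begin{equation}\label{eq:basic}
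\Gamma x_s'=1,\qquad \partial_s\y(s,x_s)=-\Pi x_s',\qquad\text{and hence}\qquad \Gamma\Omega=0,\quad \Omega x_s'=0,\quad \Psi=\Pi\Omega .
\end{equation}
Since $f$ is tangent to the orbit, we also have $f(x_s)=\rho x_s'$, with $\rho>0$.

Along solutions of \eqref{eq:sys}, the coordinates obey
\begin{equation}\label{eq:dyn}
\dot y_\perp=D\y(s,x)\,[f(x)+g(x)u].
\end{equation}
The idea is to regroup this expression before expanding it. Add and subtract $f(x_s)=\rho x_s'$ inside the bracket, and write $Dp(x)x_s'=[Dp(x)-\Gamma]x_s'+1$. This yields the exact identity
\begin{equation}\label{eq:key}
\boxed{\;
\dot y_\perp
= D\y\,\big[f(x)-f(x_s)+g(x)u\big]
+\rho\,\partial_s\y\,\big[Dp(x)-\Gamma\big]x_s'
+\rho\,\big[\partial_x\y\,x_s'+\partial_s\y\big],\;}
\end{equation}
in which the derivatives of $\y$ are taken at $(s,x)$. By \eqref{eq:basic}, all three brackets vanish at $x=x_s(s)$, $u=0$. To first order, the factors outside the brackets may therefore be replaced by their values on the orbit. Since this holds for each $s$ separately, the brackets need only be expanded in $x$, with $s$ held fixed.

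\paragraph*{\bf Notation}
The argument $s$ is often omitted, and a prime denotes $d/ds$. We write $\|\cdot\|$ for the Euclidean and the induced matrix norm, and $D^2p$ for the Hessian of $p$. The symbol $o(a)$ stands for a term of norm at most $\varepsilon(x)\,a$, where $\varepsilon(x)\to0$ as $\dist(x,\eta_*)\to0$. Such estimates are thus uniform in $s$ and $u$. In linear systems, $s$ means $s_*(t):=p(x_*(t))$, which solves $\dot s=\rho(s)$.

\section{The transverse linearization}\label{sec:tvl}

Let $A(s):=Df(x_s(s))$ and $B(s):=g(x_s(s))$. Following \cite{SS}, define
\begin{gather*}
A_\perp:=\Omega A-\rho\,x_s'{x_s'}\T D^2p(x_s),\qquad B_\perp:=\Omega B,\\
\Xi:=\rho\,\partial_x\big[\partial_x\y(s,x)\,x_s'(s)+\partial_s\y(s,x)\big]\Big|_{x=x_s(s)},
\end{gather*}
as well as
\[
\Pd:=\begin{cases}
\Omega\Psi\T(\Psi\Psi\T)^{-1}&\text{if }N=n-1,\\
(\Pi\T\Pi)^{-1}\Pi\T&\text{if }N\ge n.
\end{cases}
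\]
For $N=n$ the last expression equals $\Pi^{-1}$. All these matrices are continuous on $\Sp$, and hence bounded.

\begin{thm}[S{\ae}tre--Shiriaev]\label{thm:main}
Under the standing assumptions, let $p$ be a projection operator and $\y$ a valid set of transverse coordinates. Then \eqref{eq:dyn} has, along $\eta_*$, the linearization
\begin{equation}\label{eq:tvl}
\frac{d}{dt}\delta\y=\big[\Pi A_\perp+\Xi\big]\Pd\,\delta\y+\Pi B_\perp u,\qquad 0=\Gamma\Pd\,\delta\y .
\end{equation}
More precisely, for $x$ near $\eta_*$, $s=p(x)$ and all $u\in\R^m$,
\begin{equation}\label{eq:exp}
\dot y_\perp=\big[\Pi A_\perp+\Xi\big]\Pd\y+\Pi B_\perp u+o(\|\y\|+\|u\|),\qquad \Gamma\Pd\y=o(\|\y\|).
\end{equation}
\end{thm}

See \ref{app:main} for the proof.

Formulas for particular coordinates or projections were known earlier \cite{hauser,leonov,SFG}, and \cite[Theorem~12]{MMC} covers all minimal coordinates of the form $\y(x)$. The proof of the general statement in \cite[Appendix~A.3]{SS} begins with a lemma on the rank and the properties of $\Pd$. It then equates two differentials of the drift term in \eqref{eq:dyn}, one taken in $x$ and the other in $(s,\y)$. Next it shows that the phase variation drops out, and solves for $\delta x$, using a block-matrix inverse when $N=n-1$. The final Jacobian computation, which produces $A_\perp$ and $\Xi$, is left to the reader. In the present proof no phase variation appears, and $\Pd$ enters only through the relation $\Pd\Psi=\Omega$. The Jacobian computation is included: the three terms of \eqref{eq:key} give, in order, the matrices $\Pi\Omega A$ and $\Pi B_\perp$, the Hessian term, and $\Xi$.

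The closest precedents for the method concern the particular coordinates $\z$. The nominal velocity is split off in \cite[Appendix~B]{SSPC}, for mechanical systems, and Taylor expansion at the projected point is used in \cite[Sec.~4]{SS} and in \cite[Lemma~6 and Proposition~7]{SS2}. What is added here is the regrouping \eqref{eq:key}, with which these two devices handle all coordinates at once.

A linearization can also be understood as the system satisfied by the first variations of $\y$. These are the curves $\Psi\,\delta x$, where
\begin{equation}\label{eq:var}
\frac{d}{dt}\delta x=A\,\delta x+Bu .
\end{equation}
Theorem~\ref{thm:main} covers this reading as well. For $\z$, the connection with \eqref{eq:var} is noted in \cite[Sec.~3.3]{SS2}.

\begin{cor}\label{cor:var}
In the setting of Theorem~\ref{thm:main}, fix a locally integrable input $u(t)$. The curves $\Psi\,\delta x$, with $\delta x$ solving \eqref{eq:var}, are exactly the solutions of \eqref{eq:tvl} whose initial value satisfies $\Pi\Pd\delta\y=\delta\y$. This last condition is automatic when $N\le n$.
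\end{cor}

This is proved in \ref{app:var}.

\begin{rem}
The extra condition cannot be dropped when $N>n$. For $\y=(\z,0)\in\R^{n+1}$ and $u=0$, the constant vector $(0,\dots,0,1)$ solves \eqref{eq:tvl} but is not a variation of $\y$.
\end{rem}

\section{Orthogonal coordinates and the comparison system}\label{sec:comp}

In this section the projection is orthogonal, meaning that ${x_s'}\T\z\equiv0$ near $\eta_*$. Differentiating this relation on the orbit gives ${x_s'}\T\Omega=0$. With the unit tangent $e:=x_s'/\|x_s'\|=f(x_s)/\|f(x_s)\|$, it follows that
\[
\Gamma=e\T/\|x_s'\|,\qquad \Omega=I_n-ee\T,\qquad \kappa:=\rho e'=\Omega Ae .
\]
As $e\T\z=0$, the Hessian term in $A_\perp\z$ is $\rho x_s'\Gamma'\z=e\kappa\T\z$. For $\y=\z$ we have $\Pi=\Pd=I_n$ and $\Xi=0$, so Theorem~\ref{thm:main} reads
\begin{equation}\label{eq:orth}
\dot z_\perp=(\Omega A-e\kappa\T)\z+\Omega Bu+o(\|\z\|+\|u\|).
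\end{equation}
Deleting the rank-one term $e\kappa\T$ from the linear part gives the \emph{comparison system} of \cite{SS}. Under a Lipschitz gain $K:\Sp\to\R^{m\times n}$, it becomes
\begin{equation}\label{eq:comp}
\dot w=Lw,\qquad L:=\Omega(A+BK).
\end{equation}

\subsection{The comparison criterion and its limitation}

Let $W(t)$ be a fundamental matrix of \eqref{eq:comp} and $\lambda_M$ its largest characteristic exponent. As in \cite{SS}, let the constant $C>0$ and the locally integrable function $\zeta$ satisfy
\begin{equation}\label{eq:W}
\|W(t)W^{-1}(\tau)\|\le C\exp\int_\tau^t\zeta\quad(t\ge\tau\ge0),\qquad \lim_{t\to\infty}\frac1t\int_0^t\zeta=\lambda_M .
\end{equation}
Part (i) of the next statement is \cite[Proposition~3]{SS}.

\begin{prop}\label{prop:comp}
Let $p$ be orthogonal, let \eqref{eq:W} hold, and let $\|A(s)\|\le\alpha$ on $\Sp$.
\begin{enumerate}
\item[(i)] If $\lambda_M<-C\alpha$, then $u=K(s)\z$ makes $\z=0$, and thus the orbit $\eta_*$, asymptotically stable.
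\item[(ii)] One always has $\lambda_M\ge-C\alpha$. Hence the hypothesis of (i) is never satisfied.
\end{enumerate}
\end{prop}

The proof is in \ref{app:comp}. It keeps the Gr\"onwall estimate of \cite{SS} but applies it directly in $\R^n$. Part (ii) comes from confronting that estimate with the non-decaying tangential mode already observed in \cite[Proposition~2]{SS}.

\subsection{Stabilization with an integrator}

The comparison system remains useful for design, because it is the transverse linearization augmented by one integrator. If that integrator is included in the controller, then no stability margin is needed.

\begin{prop}\label{prop:dyn}
Let $p$ be orthogonal, and let $K$ be a Lipschitz gain for which $\lambda_M<0$. Then the feedback
\begin{equation}\label{eq:fb}
u=K(s)\big[\z+e(s)\sigma\big],\qquad \dot\sigma=\kappa\T(s)\z,\qquad s=p(x),\quad\sigma\in\R,
\end{equation}
makes the set $\eta_*\times\{0\}$ locally exponentially stable for the closed loop \eqref{eq:sys}, \eqref{eq:fb}.
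\end{prop}

This is also proved in \ref{app:comp}.

\section{Illustrative example}\label{sec:ex}

The following choice makes all three terms of \eqref{eq:key} contribute. Take the planar system
\[
\dot x_1=x_2+x_1u,\qquad \dot x_2=-x_1+x_2u,
\]
a reduced form of the example in \cite{BH,SS}. With $x=r(\sin\theta,\cos\theta)\T$, it reads $\dot\theta=1$, $\dot r=ru$. Parameterize the unit circle by $x_s=\nu:=(\sin s,\cos s)\T$, so that $x_s'=e$, $e'=-\nu$ and $\rho=1$. Choose the oblique projection $p(x)=\theta+r-1$ and the coordinate $\y(s,x)=e\T(s)x$. Then
\[
\Gamma=(e+\nu)\T,\qquad \Pi=e\T,\qquad \Psi=\Xi=-\nu\T,\qquad \Pd=e-\nu .
\]
Since $A\nu=e$, $Ae=-\nu$ and $B=\nu$, the three contributions to the coefficient of $\delta\y$ are
\[
\Psi A\Pd=1,\qquad -\Pi e\,\Gamma'\Pd=-2,\qquad \Xi\Pd=1,
\]
and $\Pi B_\perp=-1$. Theorem~\ref{thm:main} therefore gives $\frac{d}{dt}\delta\y=-u$. As a check, $\y=-r\sin(r-1)$ at $s=p(x)$, so that
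\[
\dot y_\perp=-r\big[\sin(r-1)+r\cos(r-1)\big]u=-u+o(|u|).
\]

\section{Concluding remarks}

The transverse linearization formula is the first-order part of the identity \eqref{eq:key}. Minimal and excessive coordinates differ only in how the relation $\Pd\Psi=\Omega$ is verified. For the orthogonal projection, a gain that stabilizes the comparison system gives an orbitally stabilizing controller with one extra state. We have not determined when that state can be discarded.

\appendix
\section{}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $x=x_s(s)+\z$ with $s=p(x)$, so that $\z\to0$ as $x$ approaches $\eta_*$. Each expansion below is Taylor's formula in $x$ at the point $x_s(s)$, with $s$ fixed. The remainders are uniform because the derivatives involved are continuous in $(s,x)$ and $\Sp$ is compact.

Expand the three brackets in \eqref{eq:key}. By \eqref{eq:basic}, the factors $D\y$ and $\partial_s\y$ in front of them equal $\Pi\Omega+o(1)$ and $-\Pi x_s'+o(1)$. Hence
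\begin{align}
\dot y_\perp&=\Pi\Omega\,(A\z+Bu)-\rho\,\Pi x_s'\,{x_s'}\T D^2p(x_s)\z+\Xi\z+o(\|\z\|+\|u\|)\nonumber\\
&=[\Pi A_\perp+\Xi]\z+\Pi B_\perp u+o(\|\z\|+\|u\|).\label{eq:inz}
\end{align}

To replace $\z$ by $\y$, we use
\begin{equation}\label{eq:inv}
\Pd\Psi=\Omega .
\end{equation}
For $N\ge n$, this holds because $\Pd\Pi=I_n$. For $N=n-1$, the matrix $I_n-\Psi\T(\Psi\Psi\T)^{-1}\Psi$ maps into $\ker\Psi=\operatorname{span}x_s'$, which $\Omega$ annihilates, and \eqref{eq:inv} follows again.

Now $0=p(x)-p(x_s)=\Gamma\z+o(\|\z\|)$, so $\Omega\z=\z+o(\|\z\|)$. Therefore $\y=\Pi\z+o(\|\z\|)=\Psi\z+o(\|\z\|)$, and \eqref{eq:inv} gives
\[
\Pd\y=\Omega\z+o(\|\z\|)=\z+o(\|\z\|).
\]
In particular, $\|\z\|\le2\|\Pd\|\,\|\y\|$ near the orbit, so every $o(\|\z\|)$ is $o(\|\y\|)$. Substituting $\z=\Pd\y+o(\|\y\|)$ into \eqref{eq:inz} and into $\Gamma\z=o(\|\z\|)$ proves both parts of \eqref{eq:exp}.\qed

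\subsection{Proof of Corollary~\ref{cor:var}}\label{app:var}

Let $h(x):=\y(p(x),x)$, $F:=Dh\,f$ and $M:=[\Pi A_\perp+\Xi]\Pd$. On the orbit we have $h=0$ and $Dh=\Psi$, so \eqref{eq:exp} with $u=0$ gives $DF=M\Psi$ there. By the symmetry of $D^2h$, any solution of \eqref{eq:var} satisfies
\[
\frac{d}{dt}(\Psi\,\delta x)=D^2h\,(f,\delta x)+\Psi A\,\delta x+\Psi Bu=DF\,\delta x+\Psi Bu=M\Psi\,\delta x+\Pi B_\perp u .
\]
Moreover, $\Gamma\Pd\Psi=\Gamma\Omega=0$. Thus $\Psi\,\delta x$ solves \eqref{eq:tvl}. By uniqueness, every solution of \eqref{eq:tvl} that starts in $\im\Psi$ is of this form.

It remains to identify $\im\Psi$. By \eqref{eq:inv}, each $v\in\im\Psi$ satisfies $\Gamma\Pd v=0$ and $\Pi\Pd v=v$. Conversely, these two conditions give $v=\Pi\Omega\Pd v=\Psi\Pd v$. Finally, $\Pi\Pd=I_N$ for $N\le n$, by the definition of $\Pd$.\qed

\subsection{Proofs of Propositions~\ref{prop:comp} and \ref{prop:dyn}}\label{app:comp}

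Both proofs use the classical argument for stability in the first approximation (cf.\ \cite[Sec.~4.6]{khalil}). Let $H(s)$ be continuous, and let the periodic system $\dot w=Hw$ be exponentially stable, with transition matrix $\Phi$. The formula $P(s_*(t)):=\int_t^\infty\Phi(\tau,t)\T\Phi(\tau,t)\,d\tau$ defines a positive definite $\mathcal C^1$ matrix function on $\Sp$ with $\rho P'+H\T P+PH=-I_n$. Suppose that, uniformly in $s$ as $w\to0$,
\begin{equation}\label{eq:pert}
\dot s=\rho(s)+o(1),\qquad \dot w=H(s)w+o(\|w\|).
\end{equation}
Then $\frac{d}{dt}(w\T Pw)=-\|w\|^2+o(\|w\|^2)$, so $w=0$ is locally exponentially stable. In both applications below, $\z$ and $u$ are $O(\|w\|)$, so the first relation in \eqref{eq:pert} follows from $\dot s=Dp(x)[f(x)+g(x)u]$.

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Put $H:=L-e\kappa\T$, and note that $\|e\kappa\T\|=\|\Omega Ae\|\le\alpha$. Let $\xi$ be any solution of $\dot\xi=H\xi$ in $\R^n$, and set $\phi(t):=\|\xi(t)\|\exp(-\int_0^t\zeta)$. Variation of constants and \eqref{eq:W} give $\phi(t)\le C\phi(0)+C\alpha\int_0^t\phi$. By Gr\"onwall's lemma,
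\begin{equation}\label{eq:gron}
\|\xi(t)\|\le C\|\xi(0)\|\exp\Big(C\alpha t+\int_0^t\zeta\Big).
\end{equation}

(i) If $\lambda_M+C\alpha<0$, then $\dot\xi=H\xi$ is exponentially stable by \eqref{eq:gron}. With $u=K\z$, equation \eqref{eq:orth} has the form \eqref{eq:pert} for $w=\z$, which proves the claim.

(ii) Since $e\T L=0$, we have $\frac{d}{dt}(e\T\xi)=\kappa\T\xi-\kappa\T\xi=0$. The solution with $\xi(0)=e$ therefore satisfies $\|\xi(t)\|\ge1$ for all $t$. Taking logarithms in \eqref{eq:gron}, dividing by $t$ and letting $t\to\infty$ gives $\lambda_M+C\alpha\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dyn}]
Put $w:=\z+e(s)\sigma$, so that $\|w\|^2=\|\z\|^2+\sigma^2$ and $u=Kw$. By \eqref{eq:orth}, \eqref{eq:fb} and $\kappa=\rho e'=\Omega Ae$, every closed-loop solution satisfies
\[
\dot w=\dot z_\perp+e'\dot s\,\sigma+e\dot\sigma
=(\Omega A-e\kappa\T)\z+\Omega BKw+\Omega Ae\,\sigma+e\kappa\T\z+o(\|w\|)
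=Lw+o(\|w\|)
\]
as $w\to0$. This is \eqref{eq:pert} with $H=L$, and $\dot w=Lw$ is exponentially stable because $\lambda_M<0$. Near $\eta_*\times\{0\}$, the norm $\|w\|$ is comparable to the distance from that set, since $\z$ is $\mathcal C^1$, vanishes on $\eta_*$, and satisfies $\|\z\|\ge\dist(x,\eta_*)$. The claim follows.
\end{proof}

\end{document}
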